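\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\setlist[enumerate]{leftmargin=*,itemsep=3pt,topsep=3pt}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathbb D}
\newcommand{\I}{\mathbb I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\adv}{adv}

\title{\textbf{Equilibrium Learning without Exploration in Unbounded Stochastic Games with Gaussian Transitions}}
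\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who always play an equilibrium of their current model collect no data on the deviations that define equilibrium. We show that they typically learn the consequences of those deviations anyway. We study discounted general-sum games on $\R^d$ with continuous actions, Gaussian noise, and an unknown drift in the reproducing kernel Hilbert space of the RBF kernel. Rewards are analytic in the actions and discourage boundary actions. For almost every member of a family of arbitrarily small smooth reward perturbations, a Gaussian-process learner that follows one trajectory and never explores has Nash gap $t^{-1/2+o(1)}$ after $t$ steps. It may select equilibria arbitrarily. No learner has a better exponent in general, even with a simulator. Under strong concavity the gap is $t^{-1+o(1)}$ and the cumulative regret is $T^{o(1)}$. The learner can fail with probability one without the perturbation, without the boundary condition, or with a Mat\'ern kernel.
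\end{abstract}

\section{Introduction}

Model-based multi-agent reinforcement learning (MARL) alternates between fitting the dynamics and solving the fitted game. Along a continuing trajectory this is circular. The data come from equilibrium actions, but whether a policy is an equilibrium depends on the actions that it avoids. The usual remedy is exploration, which asks self-interested agents to take actions that their own model regards as inferior.

\citet{MR} proposed GP-MARL, a Gaussian-process (GP) method for unbounded games that has no exploration step. Their guarantee assumes that the selected policies converge and that the learned transitions become accurate at all actions. They leave the verification of both conditions open. The second looks doubtful: a pure policy generates data on the graph of a function, which is a null set of state--action pairs. We prove that, for the RBF kernel and typical rewards, this null set is almost as informative as the whole space. The first condition then turns out to be unnecessary.

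\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Equilibrium play covers all actions.}
Theorem~\ref{thm:coverage} bounds the error of a drift estimate at \emph{every} action by its mean-square error under equilibrium play, with a subpolynomial loss. It holds simultaneously for all candidate models and all their factorized approximate equilibria. With scalar actions, these include all mixed stationary equilibria.

\item \textbf{Optimal rate without exploration.}
Theorem~\ref{thm:main} gives Nash gap $t^{-1/2+o(1)}$ for the current policy of a greedy version of GP-MARL. Nothing is assumed about excitation or about the stability of equilibrium selection. Under strong concavity, the cumulative regret is $T^{o(1)}$, although the dynamics are nonparametric. To our knowledge these results are new even for one agent.

\item \textbf{Sharpness and the role of the kernel.}
Proposition~\ref{prop:lower} shows that the exponent $1/2$ is optimal. Proposition~\ref{prop:failure} shows that the perturbation and the boundary condition cannot be dropped, and that the theorem is false for Mat\'ern kernels.
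\end{enumerate}

\section{Related Work}

\paragraph{GP Control and Games.}
Regret bounds for kernelized dynamics use optimism \citep{Kakade,Sukhija,Sessa} or posterior sampling \citep{Flynn}. For the RBF kernel they are of order $\sqrt T$, up to logarithms. They apply to worst-case rewards, whereas ours apply to typical rewards. Stationary approximate equilibria of known games are constructed by \citet{Nowak} and \citet{Saldi}.

\paragraph{Learning without Exploration.}
Certainty equivalence can settle on a wrong model that its own data never refute \citep{BV}. The analogue in games is self-confirming equilibrium \citep{FL}. In linear-quadratic control, this lack of identifiability forces regret of order $\sqrt T$ \citep{SF}. Nonlinear feedback has long been known to restore identifiability of linear models \citep{GLS}. The closest fast-rate result is that of \citet{Wang}. They obtain polylogarithmic regret for one agent and finitely many parameters, assuming an informative initial policy and a persistently exciting optimal policy.

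Greedy algorithms also succeed in linear contextual bandits with diverse or perturbed contexts \citep{Kannan,Bastani}, and we adopt the smoothed-analysis viewpoint of that work. \citet{Slivkins} characterize the success of greedy play for finite model classes, and remark that it appears to need parametric structure. Our class is infinite-dimensional. The idea that analyticity turns local experiments into global information appears in \citet{Aghion}.

\paragraph{Propagation of Smallness.}
Remez-type inequalities bound an analytic function by its values on a set of positive measure \citep{Brudnyi}. Graphs are more delicate. Quasianalytic functions have pluripolar graphs \citep{CLP}, but some smooth functions do not \citep{DF}. We need a quantitative form of the latter phenomenon, for sets defined implicitly by equilibrium conditions. Our tools are the approximation theorem of \citet{Demailly} and a dimension count in the spirit of \citet{Harsanyi}.

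\section{Problem Formulation}

We describe the game, the statistical model, and the sense in which rewards are typical.

\subsection{Continuous stochastic games}

There are $n\ge1$ agents and the state space is $S=\R^d$. Agent $i$ has action set $A_i=[-1,1]^{p_i}$ and a known bounded reward $\mathcal R_i$. Write $A=\prod_iA_i=[-1,1]^p$, $N=d+p$ and $z=(s,a)$. Action coordinate $c\in[p]$ belongs to agent $i(c)$. For a transition kernel $\cT'$ and a fixed $\gamma\in(0,1)$, let
\begin{align*}
V_i^\pi(s;\cT')&=\E\Bigl[\sum_{t\ge0}\gamma^t\mathcal R_i(s_t,a_t)\Bigm|s_0=s\Bigr],\\
\Gap(\pi,s;\cT')&=\max_i\,\sup_{\pi_i'}\bigl[V_i^{(\pi_i',\pi_{-i})}(s;\cT')-V_i^\pi(s;\cT')\bigr].
\end{align*}
Deviations may depend on the whole history. We omit $\cT'$ when it is the true kernel.

\begin{definition}[Factorized Equilibrium]
A stationary joint policy $\pi$ is \emph{factorized} if each $\pi(\cdot\mid s)$ is the product of its $p$ coordinate marginals. It is an \emph{$\varepsilon$-Nash equilibrium} of $\cT'$ if $\Gap(\pi,s;\cT')\le\varepsilon$ for all $s\in S$.
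\end{definition}

If each agent has a scalar action, every stationary policy profile is factorized. Pure policies are factorized in any dimension.

\subsection{Unknown dynamics and the Gaussian-process model}

Let $k(z,z')=\exp(-|z-z'|^2/2\ell^2)$. Let $\cH$ be its reproducing kernel Hilbert space (RKHS) on $\R^N$, with norm $\|\cdot\|$, and write $k_z=k(\cdot,z)$.

\begin{assumption}[Dynamics]\label{a:dyn}
The true kernel $\cT$ is given by $s_{t+1}=f^*(s_t,a_t)+w_t$, with independent $w_t\sim\mathcal N(0,\sigma^2I_d)$ and $\|f_j^*\|\le B$ for $j\in[d]$. The positive constants $B,\sigma,\ell$ are known.
\end{assumption}

After $t$ transitions, put $\|h\|_t^2=\|h\|^2+\sigma^{-2}\sum_{u<t}h(z_u)^2$. The GP posterior variance is
\begin{equation}\label{eq:var}
\sigma_t^2(z)=\Bigl\langle k_z,\Bigl(I+\sigma^{-2}\sum_{u<t}k_{z_u}\otimes k_{z_u}\Bigr)^{-1}k_z\Bigr\rangle=\sup_{\|h\|_t\le1}h(z)^2 .
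\end{equation}
We estimate the drift by
\begin{equation}\label{eq:est}
\hat f_{t,j}=\operatorname*{arg\,min}_{\|g\|\le B}\Bigl\{\sum_{u<t}\bigl(s_{u+1,j}-g(z_u)\bigr)^2+\sigma^2\|g\|^2\Bigr\}.
\end{equation}
This is the posterior mean whenever that mean has norm at most $B$. It always lies in the span of the $k_{z_u}$.

\begin{definition}[Admissible Model]
A kernel $\cT'(\cdot\mid z)=\mathcal N\bigl(g(z),(\sigma^2+\varsigma^2(z))I_d\bigr)$ is \emph{admissible} if $\|g_j\|\le B$ for all $j$ and $\varsigma^2$ is either zero or the posterior variance of a finite design.
\end{definition}

\subsection{Typical rewards}

The rewards are $\mathcal R_i=r_i+\xi$, with fixed base rewards $r_i$ and a small perturbation $\xi$. Let $\Omega_\kappa$ be the open $\kappa$-neighborhood of $[-1,1]$ in $\mathbb C$.

\begin{assumption}[Base Rewards]\label{a:rew}
Each $r_i$ is continuous on $S\times A$, and there are $\kappa,H,M>0$ such that:
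\begin{enumerate}[label=\textbf{(\alph*)}]
\item each $r_i(s,\cdot)$ extends holomorphically to $\Omega_\kappa^p$, with modulus at most $H$;
\item $r_i\le M$ everywhere, and $r_i\ge-M$ when $a_i=0$;
\item $a_c\,\partial_{a_c}r_{i(c)}(s,a)\le-(D+2)$ whenever $|a_c|=1$, where
\[
D=\frac{\gamma\bar V\sqrt d\,(B+1)}{\sigma\ell},\qquad \bar V=\frac{M+2}{1-\gamma}.
\]
\end{enumerate}
\end{assumption}

Condition (c) keeps best responses away from the boundary. Rewards satisfying (a) satisfy all three conditions after subtracting a control cost $\lambda|a_i|^2$ with $\lambda$ large. One may instead subtract $\epsilon\sum_ca_c^{2q}$, with $\epsilon>0$ arbitrary and $q$ large. By polynomial approximation in $a$, the assumption therefore holds on a dense set of bounded uniformly continuous rewards.

\begin{definition}[Smooth Perturbation]\label{d:pert}
Fix a smooth $\psi:\R^d\to[0,1]$ that equals $1$ on $[0,1]^d$ and is supported in $(-1,2)^d$. For $X\in\R^{p\times m}$, let $P_X(a)=\sum_{c=1}^p\sum_{e=1}^mX_{c,e}a_c^e$. The perturbation of degree $m$ and amplitude $\tau>0$ is
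\[
\xi(s,a)=P_{X(s)}(a),\qquad
X(s)=\tau\sum_{l\ge0}2^{-l^2}\sum_{y\in\mathbb Z^d}\psi(2^ls-y)\,U_{l,y},
\]
where the $U_{l,y}$ are independent and uniform on $[-1,1]^{p\times m}$.
\end{definition}

The function $\xi$ is $C^\infty$, and each of its derivatives is uniformly $O(\tau)$. It is drawn once and is part of the known rewards, so it adds no randomness during play. Always $X(s)\in\mathcal X=\{X:|X|_\infty\le2\cdot3^d\tau\}$. We take $\tau\le\tau_0(m)$, chosen so that for $X\in\mathcal X$ the polynomial $P_X$, its gradient and its Hessian have norm at most $1$ on the complex polydisc of radius $2$.

\section{Algorithm and Theoretical Analysis}

Algorithm~\ref{alg} is GP-MARL with three changes: the norm constraint in \eqref{eq:est}, a solver tolerance that tends to zero, and a one-step delay before each policy is used. None of them introduces exploration.

\begin{algorithm}[ht]
\caption{Greedy GP-MARL}\label{alg}
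\begin{algorithmic}[1]
\Require Rewards $\mathcal R_i$, discount $\gamma$, kernel $k$, constants $B,\sigma$, initial state $s_0$
\For{$t=0,1,2,\dots$}
\State Compute $\sigma_t^2$ and $\hat f_t$ from \eqref{eq:var} and \eqref{eq:est}
\State Set $\cT_t(\cdot\mid z)=\mathcal N\bigl(\hat f_t(z),(\sigma^2+\sigma_t^2(z))I_d\bigr)$
\State Select any factorized $\frac1{t+1}$-Nash equilibrium $\pi^t$ of $\cT_t$
\State Play $a_t\sim\pi^{t-1}(\cdot\mid s_t)$, where $\pi^{-1}=\pi^0$, and observe $s_{t+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

The selection rule may be any measurable, possibly randomized, function of the past. With scalar actions, the required equilibria exist by \citet{Nowak}. With vector actions the theorems apply whenever they exist. This includes single-agent and common-reward problems, which have pure optimal policies.

The analysis rests on three lemmas. The first says that continuation values are analytic, however irregular the policy is. Write $\cT'V(z)=\int V(s')\,\cT'(ds'\mid z)$.

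\begin{lemma}[Analytic Continuation Values]\label{l:analytic}
There is $\kappa_0=\kappa_0(d,p,B,\sigma,\ell)>0$ with the following property. For admissible $\cT'$ and Borel $V$ with $|V|\le1$, the function $\cT'V$ extends holomorphically to $\{z\in\mathbb C^N:|\operatorname{Im}z|_\infty<\kappa_0\}$, with modulus at most $2$. On $\R^N$ its first partial derivatives are bounded by $\sqrt d\,(B+1)/(\sigma\ell)$.
\end{lemma}
\noindent\emph{Proof.} See Appendix~\ref{p:analytic}.

\medskip
Let $\mathcal G$ be the set of functions $\gamma\cT'V$ with $\cT'$ admissible and $|V|\le\bar V$. Given $s\in S$, $G\in\mathcal G^n$, $X\in\mathcal X$ and a product probability measure $\nu=\bigotimes_c\nu_c$ on $A$, put
\[
\Phi_c(y)=\int\bigl[(r_{i(c)}+G_{i(c)})(s,y,a_{-c})+P_X(y,a_{-c})\bigr]\,\nu_{-c}(da_{-c}).
\]
Call $\nu$ \emph{$\epsilon$-stable for $(s,G,X)$} if $\int\Phi_c\,d\nu_c\ge\max_{[-1,1]}\Phi_c-\epsilon$ for all $c$. For $\delta$ a negative power of $2$, a \emph{$\delta$-set} is a finite union of closed dyadic cubes of side $\delta$. The second lemma says that few stage games have an equilibrium that charges a given small set.

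\begin{lemma}[Equilibria Avoid Small Sets]\label{l:stage}
Under Assumption~\ref{a:rew} there is an integer $K\ge1$, independent of $m$ and $\tau$, such that the following holds for $m\ge2K$ and all small $\delta$. Let $s\in S$, $G\in\mathcal G^n$, and let $F\subset A$ be a $\delta$-set. Let $Y(s,G,F)$ be the set of $X\in\mathcal X$ for which some $\delta^{4K+1}$-stable $\nu$ has $\nu(F)\ge(p+1)\delta$. Then
\[
\vol Y(s,G,F)\le C\vol F .
\]
The constant $C$ and the threshold for $\delta$ do not depend on $s$, $G$ or $F$, and $C$ does not depend on $\delta$.
\end{lemma}
\noindent\emph{Proof.} See Appendix~\ref{p:stage}.

\medskip
The third lemma covers the region where a holomorphic function is very small by thin sets taken from short lists. Let $\D_R\subset\mathbb C^N$ be the open polydisc of radius $R$, and set
\[
\I=[-1,1]^N,\qquad \rho_j=2^{-2^j},\qquad\delta_j=\rho_j^3 .
\]

\begin{lemma}[Covering of Sublevel Sets]\label{l:cover}
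There are $C$ and $j_*$ depending only on $N$, and families $\mathcal E_j$ of $\delta_j$-sets in $\I$ for $j\ge j_*$, such that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\log|\mathcal E_j|\le C^j$, and $\vol E\le\rho_j^{1/3}$ for all $E\in\mathcal E_j$.
\item Let $j_*\le j_0\le j_1$ and $1\le L\le2^{j_1}$. If $h$ is holomorphic on $\D_8$, $|h|\le1$ and $\sup_{\D_1}|h|\ge e^{-L}$, then there are $E_j\in\mathcal E_j$ with
\[
|h|\ge\exp(-2^{j_0+2}L)\quad\text{on }\ \I\setminus\bigcup_{j=j_0}^{j_1}E_j .
\]
\end{enumerate}
\end{lemma}
\noindent\emph{Proof.} See Appendix~\ref{p:cover}.

\medskip
Together the lemmas give the coverage inequality. Write $J_x=x+[0,1]^d$ for $x\in\mathbb Z^d$.

\begin{theorem}[Equilibrium Play Covers All Actions]\label{thm:coverage}
Suppose Assumption~\ref{a:rew} holds, $m\ge2K$ and $0<\tau\le\tau_0(m)$. For almost every $\xi$ and every $\theta>0$ there is $\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and $\pi$ is a factorized $\varepsilon$-Nash equilibrium of any admissible model, then
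\[
\sup_{J_x\times A}h^2\le\varepsilon^{-\theta}\left(\int_{J_x}\int_Ah(s,a)^2\,\pi(da\mid s)\,ds+\varepsilon\|h\|^2\right)
\]
for all $h\in\cH$ and all $x\in\mathbb Z^d$ with $|x|\le\log(1/\varepsilon)$.
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{p:coverage}.

\medskip
The next condition is used only for the fast rate. A sufficiently large quadratic control cost ensures it, for any discount factor.

\begin{assumption}[Strong Concavity]\label{a:conc}
For every $i$, $\ \nabla^2_{a_i}r_i\preceq-(2+4p\gamma\bar V/\kappa_0^2)\,I$ on $S\times A$.
\end{assumption}

\begin{theorem}[Equilibrium Learning without Exploration]\label{thm:main}
Under the hypotheses of Theorem~\ref{thm:coverage}, for almost every $\xi$ and every $\theta>0$ there is $t_0$ with the following property. Put
\[
b_t(s)=t^{-1/2+\theta}\exp\bigl(|s|^2/4\sigma^2\bigr).
\]
Take any $f^*$ satisfying Assumption~\ref{a:dyn}, any initial state, any selection rule in Algorithm~\ref{alg}, and any $t\ge t_0$. With probability at least $1-t^{-2}$, for all $(s,a)\in S\times A$:
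\begin{enumerate}[label=\textup{(\alph*)}]
\item $\sigma_t^2(s,a)\le b_t(s)^2$ and $D_{\mathrm{KL}}\bigl(\cT(\cdot\mid s,a)\,\|\,\cT_t(\cdot\mid s,a)\bigr)\le b_t(s)^2$;
\item $|V_i^\pi(s;\cT)-V_i^\pi(s;\cT_t)|\le b_t(s)$ for all $i$ and all joint policies $\pi$, and
\[
\Gap(\pi^t,s)\le b_t(s);
\]
\item if Assumption~\ref{a:conc} holds, then $\Gap(\pi^t,s)\le b_t(s)^2$.
\end{enumerate}
The cumulative regret $\E\sum_{t<T}\Gap(\pi^t,s_{t+1})$ is at most $T^{1/2+o(1)}$. Under Assumption~\ref{a:conc} it is at most $T^{o(1)}$. All probabilities and expectations are taken with $\xi$ fixed.
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{p:main}.

\paragraph{Proof structure.}
A model error $h$ can go undetected only if play concentrates where $|h|$ is unusually small. Lemma~\ref{l:cover} covers that region by thin sets, with $\exp(C^j)$ choices at scale $j$. Lemma~\ref{l:analytic} reduces the continuation values to a list of similar length. For each fixed choice, Lemma~\ref{l:stage} makes it unlikely that an equilibrium at a given state charges the thin set. Level $j^2$ of the perturbation supplies $2^{dj^2}$ independent trials, which is enough for a union bound over both lists. Martingale concentration then converts coverage into posterior contraction.

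\paragraph{Roles of the assumptions.}
Gaussian noise spreads the data over states and smooths the continuation values. Assumption~\ref{a:rew} bounds the number of best responses and makes them sensitive to the rewards. The RBF kernel makes model errors entire functions, which is why the loss in Theorem~\ref{thm:coverage} is subpolynomial. The delay prevents the selection rule from adapting a policy to the state at which it is used.

\begin{remark}[Comparison with the Conditional Guarantee]
\citet{MR} write $q_t$ and $\eta_t^2$ for the suprema of the two quantities in (a) over $\mathcal C\times A$, with $\mathcal C$ compact. Taking $h=k_z/\|k_z\|_t$ in \eqref{eq:var} gives $q_t\ge\sigma^2/(\sigma^2+t)$ for every design. By (a) and the Borel--Cantelli lemma, almost surely $q_t=t^{-1+o(1)}$ and $\eta_t\le t^{-1/2+o(1)}$. Their sufficient condition $\Gamma_tq_t\to0$ cannot be used here, because the maximum information gain over the unbounded space is $\Gamma_t=\frac t2\log(1+\sigma^{-2})$. We work with the region that the trajectory visits, and bound the effect of distant states through the Gaussian weight in $b_t$.
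\end{remark}

\section{Controlled Examples}

The following examples mark the limits of Theorem~\ref{thm:main}. All have a scalar state and scalar actions. The proofs are in Appendix~\ref{app:examples}.

\begin{proposition}[The Exponent Is Optimal]\label{prop:lower}
For every $\gamma\in(0,1)$ there are two-agent base rewards satisfying Assumption~\ref{a:rew} and a constant $c>0$ such that the following holds for every $\xi$ of small amplitude and all large $t$. Suppose a learner observes $t$ transitions from state--action pairs of its own adaptive choice, and returns a stationary policy profile $\pi$. Then for some $f^*$ satisfying Assumption~\ref{a:dyn}, $\Gap(\pi,0)\ge c/\sqrt t$ with probability at least $3/8$.
\end{proposition}

\begin{proposition}[Three Ways to Fail]\label{prop:failure}
In each case below there is a single-agent problem in which Algorithm~\ref{alg}, with an exact solver, has $\inf_t\Gap(\pi^t,0)>0$ with probability one.
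\begin{enumerate}[label=\textup{(\alph*)}]
\item Assumptions~\ref{a:dyn}--\ref{a:conc} hold, but $\xi=0$.
\item Assumptions~\ref{a:dyn}--\ref{a:conc} hold except for \ref{a:rew}\textup{(c)}, and $\xi$ is any perturbation of small amplitude.
\item Assumptions~\ref{a:dyn} and~\ref{a:rew} hold with $k$ replaced by a Mat\'ern kernel of any prescribed smoothness, and $\xi$ is any perturbation of small amplitude.
\end{enumerate}
\end{proposition}

\section{Discussion}

Theorem~\ref{thm:coverage} also rules out self-confirming mistakes. Suppose $\pi$ is an exact factorized equilibrium of an admissible model whose drift $g$ agrees with $f^*$ almost everywhere under $\pi$. Letting $\varepsilon\to0$ with $h=g_j-f_j^*$ gives $g=f^*$. Thus, for typical rewards, observing equilibrium play identifies the effect of every deviation.

\citet{MR} compare RBF and Mat\'ern kernels numerically by their speed of convergence. Proposition~\ref{prop:failure}(c) shows that the choice can also decide whether a greedy learner converges at all.

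\section{Limitations and Future Work}

The rates are asymptotic. The threshold $t_0$ depends on the game and on $\xi$, and our proof makes it very large. The argument needs a correctly specified kernel, and it does not decide whether a particular unperturbed reward is typical. It does not cover mixed policies that correlate the coordinates of one agent's vector action. We make no claim about the cost of computing equilibria, or about convergence of the policies themselves. It remains open whether the norm constraint in \eqref{eq:est} can be removed.

\section{Conclusion}

For RBF dynamics and typical rewards with interior best responses, equilibrium play supplies its own exploration. One trajectory of greedy play attains the optimal exponent for the Nash gap under arbitrary equilibrium selection, and has subpolynomial regret in strongly concave games.

\appendix
\section{Proofs}

Constants $C$ and $c>0$ may change from line to line. We use two standard facts. First, every $h\in\cH$ is entire, and every orthonormal family $(e_r)$ in $\cH$ satisfies
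\begin{equation}\label{eq:growth}
\sum_r|e_r(z)|^2\le\exp\bigl(2|\operatorname{Im}z|^2/\ell^2\bigr),\qquad z\in\mathbb C^N
\end{equation}
\citep{SHS}. In particular, $|h(z)|\le\|h\|\exp(|\operatorname{Im}z|^2/\ell^2)$.

Second, let $Z$ be a compact subset of an open set $\Omega\subset\mathbb C^q$, and let $\epsilon\le1/2$. A uniformly bounded family of holomorphic functions on $\Omega$ can be split into at most
\begin{equation}\label{eq:entropy}
\exp\bigl(C\log^{q+1}(1/\epsilon)\bigr)
\end{equation}
classes of diameter at most $\epsilon$ in the supremum norm on $Z$ \citep{KT}. Here $C$ depends only on $Z$, $\Omega$ and the bound. To see this, cover $Z$ by small polydiscs, truncate the Taylor series at degree $O(\log(1/\epsilon))$, and round the coefficients.

\subsection{Proof of Lemma~\ref{l:analytic}}\label{p:analytic}
\begin{proof}
By \eqref{eq:var}, a posterior variance has the form $1-\sum_r\lambda_re_r(z)^2$, with finitely many orthonormal $e_r$ and $\lambda_r\in[0,1]$. By \eqref{eq:growth}, the mean $g$ and the variance $v=\sigma^2+\varsigma^2$ are entire and uniformly bounded on $|\operatorname{Im}z|_\infty\le2$. Cauchy's estimate shows that, for $|\operatorname{Im}z|_\infty\le1$, the pair $(g(z),v(z))$ lies within $C|\operatorname{Im}z|$ of the compact set $[-B,B]^d\times[\sigma^2,\sigma^2+1]$.

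Near that set, the function $y\mapsto(2\pi v)^{-d/2}\exp(-\sum_j(y_j-g_j)^2/2v)$ depends holomorphically on $(g,v)$ as an element of $L^1(\R^d)$. Its norm is $1$ at real parameters, and hence at most $2$ in a fixed neighborhood. This proves the first claim.

Now let a prime denote a partial derivative at a real point. Since $\|k_z'\|=1/\ell$, we have $|g_j'|\le B/\ell$. The inverse operator in \eqref{eq:var} lies between $0$ and $I$, so $|v'|\le2\varsigma/\ell$. As $v\ge2\sigma\varsigma$, it follows that $|v'|/v\le1/(\sigma\ell)$. By the Cauchy--Schwarz inequality, $|(\cT'V)'|^2$ is at most the Fisher information
\[
\frac{|g'|^2}{v}+\frac d2\Bigl(\frac{v'}v\Bigr)^2\le\frac{d(B+1)^2}{\sigma^2\ell^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{l:stage}}\label{p:stage}
\begin{proof}
Shrink $\kappa$ so that $\kappa\le\min(\kappa_0,1)$, and put $H'=H+2\bar V+1$. By Assumption~\ref{a:rew} and Lemma~\ref{l:analytic}, each $\Phi_c$ is holomorphic on $\Omega_\kappa$, with
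\begin{equation}\label{eq:inward}
|\Phi_c|\le H',\qquad\Phi_c'(-1)\ge1,\qquad\Phi_c'(1)\le-1 .
\end{equation}
Choose $K$ such that every holomorphic $g$ on $\Omega_\kappa$ with $|g|\le2H'+1$ and $|g'(-1)|\ge1/2$ has at most $K$ zeros in $[-1,1]$. Such a $K$ exists by the theorems of Montel and Hurwitz.

Let $X\in Y(s,G,F)$, with witness $\nu$. We show that $X$ is within $O(\delta)$ of a Lipschitz image of a small set.

\emph{Step 1: finitely many nodes.}
Let $\Phi_c^*=\max_{[-1,1]}\Phi_c$ and $W_c=\{y\in[-1,1]:\Phi_c(y)\ge\Phi_c^*-\delta^{4K}\}$. Markov's inequality gives $\nu_c(W_c)\ge1-\delta$.

Suppose $W_c$ contained $K+1$ points at mutual distance at least $\delta$. The Lagrange interpolant of $\Phi_c-\Phi_c^*$ at these points would have coefficients $O(\delta^{3K})$. Subtracting it from $\Phi_c-\Phi_c^*$ would give a function with $K+1$ zeros, contrary to \eqref{eq:inward} and the choice of $K$. Hence a maximal $\delta$-separated subset $b_c=(b_{c,1},\dots,b_{c,q_c})$ of $W_c$ has $1\le q_c\le K$ points.

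Since $\nu(F)>p\delta$, the set $F$ meets $\prod_cW_c$. After relabeling the nodes,
\begin{equation}\label{eq:near}
\operatorname{dist}_\infty\bigl((b_{1,1},\dots,b_{p,1}),F\bigr)\le\delta .
\end{equation}

\emph{Step 2: first-order conditions.}
We have $|\Phi_c''|\le C$ on $[-1,1]$. If $y\in W_c$ and $\Phi_c'(y)=\beta>0$, then $\Phi_c'$ stays positive for a distance $\beta/C$ to the right of $y$. This interval lies in $[-1,1]$, because $\Phi_c'(1)<0$. Along it $\Phi_c$ gains at least $\beta^2/2C$. The case $\beta<0$ is symmetric. Thus $|\Phi_c'|\le C\delta^{2K}$ on $W_c$.

For $b\in[-1,1]^q$, put $\omega_b(y)=\prod_r(y-b_r)^2$. The Hermite interpolant with these double nodes is
\begin{equation}\label{eq:hermite}
\mathsf H_bg(y)=\frac1{2\pi\mathrm i}\oint_{\partial\Omega_{\kappa/2}}\frac{\omega_b(\zeta)-\omega_b(y)}{(\zeta-y)\,\omega_b(\zeta)}\,g(\zeta)\,d\zeta .
\end{equation}
At the nodes $b_c$, the function $\Phi_c-\Phi_c^*$ and its derivative are $O(\delta^{2K})$. Newton's formula uses divided differences of order at most $2K-1$, and each order costs at most a factor $2/\delta$. Therefore $\mathsf H_{b_c}\Phi_c=\Phi_c^*+O(\delta)$, coefficient by coefficient.

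\emph{Step 3: solving for $X$.}
Move the mass of $\nu_c$ in $W_c$ to nodes within distance $\delta$, and the remaining mass to any node. This gives a measure $\tilde\nu_c$ on the nodes, with weight vector $\alpha_c$. Put
\[
g_c(y)=\int(r_{i(c)}+G_{i(c)})(s,y,a_{-c})\,\tilde\nu_{-c}(da_{-c}),\qquad X_c(y)=\sum_{e=1}^mX_{c,e}y^e .
\]
On the contour in \eqref{eq:hermite}, $\Phi_c=X_c+g_c+\text{constant}+O(\delta)$. Polynomial division gives $X_c=\omega_{b_c}\Pi_c+\mathsf H_{b_c}X_c$, where $\Pi_c$ has degree at most $m-2q_c$ and bounded coefficients. By Step 2, modulo constants,
\begin{equation}\label{eq:solve}
X_c=\omega_{b_c}\Pi_c-\mathsf H_{b_c}g_c+O(\delta).
\end{equation}

\emph{Step 4: counting parameters.}
Fix $(q_c)_c$; there are at most $K^p$ choices. The triple $(b_c,\alpha_c,\Pi_c)$ has
\[
q_c+(q_c-1)+(m-2q_c+1)=m
\]
free parameters. So \eqref{eq:solve} reads $X=\Psi(b,\alpha,\Pi)+O(\delta)$, where $\Psi$ is defined on a fixed bounded convex subset of $\R^{pm}$ and depends only on $s$, $G$ and $(q_c)_c$. By \eqref{eq:hermite}, $\Psi$ is uniformly Lipschitz, even where nodes coincide.

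If $F$ consists of $n_F$ cubes, the parameters satisfying \eqref{eq:near} are covered by $Cn_F\delta^{p-pm}$ cubes of side $\delta$. The $O(\delta)$-neighborhood of the image of each has volume $O(\delta^{pm})$. The total is $O(n_F\delta^p)=O(\vol F)$.
\end{proof}

\subsection{Proof of Lemma~\ref{l:cover}}\label{p:cover}
\begin{proof}
Let $\mathcal U$ be the family of plurisubharmonic functions $\varphi=L^{-1}\log|h|$, where $L\ge1$, $h$ is holomorphic on $\D_8$, $|h|\le1$ and $\sup_{\D_1}|h|\ge e^{-L}$. Then $\varphi\le0$, and $\varphi(z^0)\ge-1$ for some $z^0\in\overline\D_1$. Define
\[
\varphi_\rho(z)=\max_{\zeta\in\mathbb C^N,\ |\zeta|_\infty\le\rho}\varphi(z+\zeta).
\]
For $z\in\I$ this is convex and nondecreasing in $\log\rho$, with $\varphi_2\ge-1$ and $\varphi_4\le0$. Hence on $\I$,
\begin{equation}\label{eq:slope}
0\le\varphi_{\rho'}-\varphi_\rho\le2\log(\rho'/\rho)\quad(\rho\le\rho'\le2),
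\qquad\varphi_{\rho_j}\ge-3\cdot2^j\quad(j\ge1).
\end{equation}
In particular, for $\rho\le1$, $\varphi_\rho$ is $(2/\rho)$-Lipschitz on $\I$ in the maximum norm.

\emph{Step 1: an integral bound.} We claim that
\begin{equation}\label{eq:L1}
\int_\I(\varphi_\rho-\varphi)\le C\sqrt\rho\qquad(\rho\le1/2).
\end{equation}
First let $v\le0$ be subharmonic near the closed disc of radius $4$ in $\mathbb C$, with $v(\zeta_0)>-\infty$ and $|\zeta_0|\le1$. Then
\begin{equation}\label{eq:onevar}
\int_{-1}^1|v|\le C|v(\zeta_0)|,\qquad\int_{-1}^1(v_\rho-v)\le C\sqrt\rho\,|v(\zeta_0)| .
\end{equation}
Indeed, by the Poisson--Jensen formula, $-v$ is a positive mixture of Poisson kernels and Green functions, so it suffices to treat each kernel. Poisson kernels, and Green functions with pole $|w|\ge3$, are positive and harmonic on $|\zeta|<3$. Harnack's inequality and the gradient estimate cover these. For $|w|<3$, the Green function
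\[
\log\frac{|16-\bar w\zeta|}{4|\zeta-w|}
\]
is at least $c$ at $\zeta_0$ and has bounded integral over $[-1,1]$. Moving a real point $y\in[-1,1]$ by at most $\rho$ lowers it by at most
\[
C\rho+\log\bigl(1+\rho/|y-w|\bigr)\le C\rho+\sqrt{\rho/|y-w|},
\]
which has integral $O(\sqrt\rho)$. This proves \eqref{eq:onevar}.

Apply the first inequality in \eqref{eq:onevar} to one variable at a time, starting from $z^0$. This gives $\int_\I|\varphi|\le C$. Let $\varphi^{(r)}$ be the maximum of $\varphi$ over displacements of size at most $\rho$ in the first $r$ variables. It is plurisubharmonic on $\D_7$, and $\varphi\le\varphi^{(r)}\le0$. Apply the second inequality to $\varphi^{(r-1)}$ in variable $r$, average over $\zeta_0\in[-1,1]$, and integrate over the other variables. This gives $\int_\I(\varphi^{(r)}-\varphi^{(r-1)})\le C\sqrt\rho$. Summing over $r$ proves \eqref{eq:L1}.

\emph{Step 2: there are few functions $\varphi_{\rho_j}$.}
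We use Demailly's approximation theorem (\citealp[Proposition~3.1]{Demailly}; \citealp[Theorem~4.2]{DK}). For $\lambda\ge1$, let $(e_r)$ be an orthonormal basis of the holomorphic functions in $L^2(\D_8,e^{-2\lambda\varphi})$, and put $\mathsf B_\varphi=\sum_r|e_r|^2$. The theorem gives a constant $C$, depending only on $N$, such that
\begin{equation}\label{eq:dem}
C^{-1}e^{2\lambda\varphi(z)}\le\mathsf B_\varphi(z)\le C\epsilon^{-2N}e^{2\lambda\varphi_\epsilon(z)}
\qquad(z\in\D_7,\ 0<\epsilon\le1/2).
\end{equation}
Take $\lambda=8^j$, $\rho=\rho_j$ and $\epsilon=\rho^2$. Let $\mathsf M_\varphi(z)=\max_{|\zeta|_\infty\le\rho}\mathsf B_\varphi(z+\zeta)$. By \eqref{eq:slope}, $\varphi_{\rho+\epsilon}\le\varphi_\rho+2\rho$ on $\I$. So \eqref{eq:dem} and \eqref{eq:slope} give, on $\I$,
\begin{equation}\label{eq:berg}
\Bigl|\frac{\log\mathsf M_\varphi}{2\lambda}-\varphi_{\rho_j}\Bigr|\le C4^{-j},
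\qquad\mathsf M_\varphi\ge\mu_j\coloneqq C^{-1}e^{-6\cdot16^j}.
\end{equation}

The function $\mathsf B_\varphi$ is the restriction to $w=\bar z$ of $\sum_re_r(z)\overline{e_r(\bar w)}$. This sum is holomorphic on $\D_7\times\D_7$ and bounded there independently of $j$ and $\varphi$, by the Cauchy--Schwarz inequality and \eqref{eq:dem} with $\epsilon=1/2$. By \eqref{eq:entropy}, $\mathcal U$ splits into at most $\exp(C^j)$ classes, within each of which the functions $\mathsf B_\varphi$ differ by at most $\mu_j$ on $\overline\D_2$. Within a class, the functions $\mathsf M_\varphi$ then agree up to a factor $2$ on $\I$. By \eqref{eq:berg}, the functions $\varphi_{\rho_j}$ differ by at most $C4^{-j}$ on $\I$.

\emph{Step 3: the families.}
Let $\Delta_j\varphi=\varphi_{\rho_j}-\varphi_{\rho_{j+1}}\ge0$. Take the common refinement of the partitions for $j$ and $j+1$. For each class, let $E$ be the union of the dyadic cubes of side $\delta_j$ in $\I$ on which $\Delta_j\varphi$ exceeds $2^{-j}$ somewhere, for some $\varphi$ in the class. These sets form $\mathcal E_j$.

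For large $j$, any fixed member $\varphi$ of the class satisfies
\[
\Delta_j\varphi\ge2^{-j}-C4^{-j}-4\delta_j/\rho_{j+1}\ge2^{-j-1}\quad\text{on }E,
\]
since $\rho_{j+1}=\rho_j^2$. By \eqref{eq:L1}, $\vol E\le C2^j\sqrt{\rho_j}\le\rho_j^{1/3}$. This proves (a).

\emph{Step 4: summing over scales.}
Let $E_j$ belong to the class of $\varphi=L^{-1}\log|h|$. Let $z\in\I$ lie outside $E_{j_0},\dots,E_{j_1}$, and put $\rho=\rho_{j_1}$. Summing the increments and using \eqref{eq:slope} gives $\varphi_\rho(z)\ge-3\cdot2^{j_0}-1$.

Let $h_\rho=e^{L\varphi_\rho(z)}$ be the maximum of $|h|$ within distance $\rho$ of $z$. Since $L\Delta_{j_1}\varphi(z)\le1$, the maximum within distance $\rho^2$ is at least $h_\rho/e$. By the Schwarz lemma, $h$ differs from $h(z)$ by at most $2\rho h_\rho$ on that smaller polydisc. Therefore, for $j_*$ large,
\[
|h(z)|\ge(e^{-1}-2\rho)h_\rho\ge e^{-2}h_\rho\ge\exp(-2^{j_0+2}L).\qedhere
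\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:coverage}}\label{p:coverage}
\begin{proof}
For $E\subset\I$ and $s\in J_x$, write $E[s]=\{a:(s-x,a)\in E\}$. Put $\epsilon_j=\delta_j^{4K+1}$.

\emph{Step 1: an almost sure property of $\xi$.}
We show that, almost surely, the following holds for all large $j$. Let $|x|\le\exp(4^j)$, $E\in\mathcal E_j$ and $G\in\mathcal G^n$. Let $\pi$ be a factorized policy such that $\pi(\cdot\mid s)$ is $\epsilon_j/2$-stable for $(s,G,X(s))$ at every $s\in J_x$. Then
\begin{equation}\label{eq:avoid}
\int_{J_x}\pi(E[s]\mid s)\,ds\le2^{-j}.
\end{equation}

By Lemma~\ref{l:analytic} and \eqref{eq:entropy}, $\mathcal G^n$ contains an $\epsilon_j/4$-net for the supremum norm on $J_x\times A$ with at most $\exp(C^j)$ elements. This net does not depend on $\xi$. Fix $x$, $E$ and a net element $G'$, and put
\[
Z=\vol\{s\in J_x:X(s)\in Y(s,G',E[s])\}.
\]
This is a random variable. Indeed, the relation $X\in Y(s,G',E[s])$ is closed in $(s,X)$, because $E$ is closed, the payoffs are continuous, and the product measures on $A$ are weakly compact.

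Let $l=j^2$, and condition on all levels of the perturbation other than $l$. For each $s$, some $y$ has $\psi(2^ls-y)=1$. So $X(s)$ has conditional density at most $(\tau2^{-j^4})^{-pm}$. Each section $E[s]$ is a $\delta_j$-set. By Lemma~\ref{l:stage} and Fubini's theorem, the conditional mean of $Z$ is at most
\[
C(\tau2^{-j^4})^{-pm}\rho_j^{1/3}\le2^{-j-2}
\]
for large $j$.

At most $(2^l+2)^d$ of the variables $U_{l,y}$ affect $Z$, and each changes it by at most $3^d2^{-ld}$. The bounded-differences inequality \citep{McD} gives
\[
\mathbb P(Z>2^{-j-1})\le\exp\bigl(-c\,4^{-j}2^{dj^2}\bigr).
\]
There are at most $\exp(C^j)$ triples $(x,E,G')$, so the union bound is summable in $j$. Almost surely, for all large $j$, every triple has $Z\le2^{-j-1}$.

A measure that is $\epsilon_j/2$-stable for $G$ is $\epsilon_j$-stable for the nearest net element. Hence the integral in \eqref{eq:avoid} is at most $Z+(p+1)\delta_j\le2^{-j}$. From now on, fix a $\xi$ with this property.

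\emph{Step 2: equilibria are stable.}
Let $\pi$ be a factorized $\varepsilon$-Nash equilibrium of an admissible $\cT'$, with $\varepsilon\le1$, and let $V_i$ be its values in that model. Then $V_i\le(M+1)/(1-\gamma)$. The deviation $a_i\equiv0$ shows that $V_i\ge-(M+1)/(1-\gamma)-1$. So $G_i=\gamma\cT'V_i$ belongs to $\mathcal G$. Deviating in one coordinate for one period shows that $\pi(\cdot\mid s)$ is $\varepsilon$-stable for $(s,G,X(s))$ at every $s$.

\emph{Step 3: the inequality.}
Let $\|h\|=1$ and $\Lambda=\log(1/\varepsilon)$. We may assume $\sup_{J_x\times A}h^2>\varepsilon$. Put $\tilde h(s,a)=h(s+x,a)$ and $\mathsf m(R)=\log\sup_{\D_R}|\tilde h|$. Then $\mathsf m(1)\ge-\Lambda/2$, and $\mathsf m(R)\le NR^2/\ell^2$ by \eqref{eq:growth}. Since $\mathsf m$ is convex in $\log R$, for small $\varepsilon$ we have
\[
\mathsf m(8)-\mathsf m(1)\le\frac{\log8}{\log\sqrt\Lambda}\bigl(\mathsf m(\sqrt\Lambda)-\mathsf m(1)\bigr)\le\frac{C\Lambda}{\log\Lambda}\eqqcolon L .
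\]

Let $j_0$ and $j_1$ be the least integers with $4^{j_0}\ge\log\Lambda$ and $2^{j_1}\ge L$. As $\varepsilon\to0$, we have $j_0\to\infty$, $j_0\le j_1$ and $\log(1/\epsilon_{j_1})=O(L)=o(\Lambda)$. Thus, for small $\varepsilon$, we have $\varepsilon\le\epsilon_j/2$ and $|x|\le\Lambda\le\exp(4^j)$ for all $j\in[j_0,j_1]$. So \eqref{eq:avoid} applies to $\pi$ at each of these scales.

Apply Lemma~\ref{l:cover} to $e^{-\mathsf m(8)}\tilde h$. Under the probability measure $\pi(da\mid s)\,ds$ on $J_x\times A$, the translated exceptional sets have total mass at most $2^{1-j_0}\le1/2$. Therefore
\[
\int_{J_x}\int_Ah^2\,\pi(da\mid s)\,ds\ge\tfrac12\exp(-2^{j_0+3}L)\sup_{J_x\times A}h^2 .
\]
Finally, $2^{j_0}L=O(\Lambda/\sqrt{\log\Lambda})$, so the factor on the right exceeds $\varepsilon^\theta$ for small $\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{p:main}
\begin{proof}
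Fix $\xi$ as in Theorem~\ref{thm:coverage}. Write $\alpha\lesssim\beta$ if, for every $\theta>0$, $\alpha\le t^\theta\beta$ for all large $t$, uniformly in $f^*$, $s_0$, the selection rule and $(s,a)$. Constants, powers of $\log t$ and factors $e^{C\sqrt{\log t}}$ are all $\lesssim1$. Put $b(s)=t^{-1/2}e^{|s|^2/4\sigma^2}$.

\emph{Step 1: the good event.}
Let $\mathcal F_u$ be the history up to and including the choices of $\pi^u$ and $a_u$. Let $Z_t=\{|s|\le\log t\}\times A$. Apply \eqref{eq:growth} and \eqref{eq:entropy} on each of $O(\log^dt)$ unit cubes. This shows that the unit ball of $\cH$ contains a $1/t$-net for the supremum norm on $Z_t$ with at most $\exp(C\log^{d+N+1}t)$ elements. Put $y=\log^{d+N+2}t$.

For large $t$, with probability at least $1-t^{-2}$, we have $|w_u|\le\frac12\log t$ for all $u<t$, and every net element $g$ satisfies
\begin{align}
\sum_{u=1}^{t-1}\E[g(z_u)^2\mid\mathcal F_{u-1}]&\le2\sum_{u=1}^{t-1}g(z_u)^2+2y,\label{eq:m1}\\
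\sum_{u<t}w_{u,j}\,g(z_u)&\le\frac B4\sum_{u<t}g(z_u)^2+\frac{2\sigma^2y}B\qquad(j\in[d]).\label{eq:m2}
\end{align}
Indeed, each inequality fails with probability at most $e^{-y}$, by Markov's inequality for an exponential supermartingale. For \eqref{eq:m1}, use $\E e^{-W}\le e^{-\E W/2}$ for $W\in[0,1]$. For \eqref{eq:m2}, use the Gaussian moment generating function with parameter $B/2\sigma^2$.

This event is $\mathcal F_t$-measurable, and we work on it through Step 5. Since $|f^*|\le\sqrt dB$, the points $z_1,\dots,z_{t-1}$ lie in $Z_t$.

\emph{Step 2: posterior variance.}
If $|s|^2>2\sigma^2\log t$, then $\sigma_t^2(s,a)\le1\le b(s)^2$. Otherwise choose $x$ with $s\in J_x$. For $u\ge1$, the conditional density of $s_u$ on $J_x$ is at least
\[
p_s=(2\pi\sigma^2)^{-d/2}\exp\bigl(-(|s|+\sqrt d(B+1))^2/2\sigma^2\bigr),
\qquad\text{and}\qquad p_s^{-1}\lesssim e^{|s|^2/2\sigma^2}.
\]
Let $\|h\|_t\le1$, and let $g$ be the nearest net element. Then $\sum_{u=1}^{t-1}g(z_u)^2\le\sigma^2+2$. The policy $\pi^{u-1}$ is $\mathcal F_{u-1}$-measurable. So by \eqref{eq:m1}, some $u\in[t/2,t-1]$ satisfies
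\[
p_s\int_{J_x}\int_Ag(s',a')^2\,\pi^{u-1}(da'\mid s')\,ds'\le Cy/t .
\]
This policy is a $2/t$-Nash equilibrium of an admissible model. Theorem~\ref{thm:coverage} with $\varepsilon=2/t$ gives $g(s,a)^2\lesssim b(s)^2$. Since $h(s,a)^2\le g(s,a)^2+2/t$, formula \eqref{eq:var} yields $\sigma_t^2(s,a)\lesssim b(s)^2$.

\emph{Step 3: estimation error.}
Let $h=(\hat f_{t,j}-f_j^*)/2B$, so that $\|h\|\le1$. Comparing the objective in \eqref{eq:est} at $\hat f_{t,j}$ and at $f_j^*$ gives
\[
4B^2\sum_{u<t}h(z_u)^2\le4B\sum_{u<t}w_{u,j}h(z_u)+\sigma^2B^2 .
\]
Replacing $h$ by its nearest net element changes each sum by $O(\log t)$, including the term $u=0$. By \eqref{eq:m2}, the right side is at most $B^2\sum_{u<t}h(z_u)^2+Cy$. Hence $\|h\|_t^2\le Cy$, and \eqref{eq:var} gives $|\hat f_t-f^*|^2\le Cy\,\sigma_t^2$ everywhere. As in \citet{MR}, the Gaussian KL formula now gives
\[
D_{\mathrm{KL}}\bigl(\cT(\cdot\mid z)\,\|\,\cT_t(\cdot\mid z)\bigr)\le\frac{d\,\sigma_t^4(z)}{4\sigma^4}+\frac{|\hat f_t(z)-f^*(z)|^2}{2\sigma^2}\lesssim b(s)^2 .
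\]
This proves (a).

\emph{Step 4: values and the Nash gap.}
Every true transition density is bounded by $\varpi(s)=C\exp(-|s|^2/2\sigma^2+C|s|)$. We have
\begin{equation}\label{eq:ints}
\int b\,\varpi\le Ct^{-1/2},\qquad\int\min(1,b^2)\,\varpi\lesssim t^{-1}.
\end{equation}
The second bound follows by splitting the integral at $|s|^2=2\sigma^2\log t$.

Let $e(s)=\sup_ad_{\mathrm{TV}}(\cT(\cdot\mid s,a),\cT_t(\cdot\mid s,a))$. Pinsker's inequality gives $e\lesssim b$. For any joint policy $\pi$, couple the true and learned processes maximally until their states first differ. Since rewards are bounded,
\[
|V_i^\pi(s;\cT)-V_i^\pi(s;\cT_t)|\le C\sum_{u\ge0}\gamma^u\,\E^{\pi,\cT}_s[e(s_u)]\le C\Bigl(e(s)+\int e\,\varpi\Bigr)\lesssim b(s).
\]
Apply this to $\pi^t$ and to its unilateral deviations, and use $\Gap(\pi^t,s;\cT_t)\le1/t$. This proves (b).

\emph{Step 5: the concave case.}
Fix $i$ and $s$. Let $V$ and $\hat V$ be the values of $\pi^t$ for agent $i$ under $\cT$ and $\cT_t$. Averaging over $a_{-i}\sim\pi^t_{-i}(\cdot\mid s)$, define
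\[
\hat\Phi(a_i)=\E\bigl[(\mathcal R_i+\gamma\cT_t\hat V)(s,a)\bigr],\qquad
\chi(a_i)=\gamma\,\E\bigl[(\cT V-\cT_t\hat V)(s,a)\bigr].
\]
Since $\cT V-\cT_t\hat V=\cT(V-\hat V)+(\cT-\cT_t)\hat V$, Step 4 gives $|\chi|\lesssim b(s)$. By Lemma~\ref{l:analytic}, the derivatives of $\chi$ of each order are uniformly bounded. On each coordinate segment, the Landau--Kolmogorov inequality gives
\[
\|\chi'\|_\infty\le C_q\bigl(\|\chi\|_\infty+\|\chi\|_\infty^{1-1/q}\|\chi^{(q)}\|_\infty^{1/q}\bigr).
\]
Here $q$ is arbitrary and $b(s)\ge t^{-1/2}$. So the Lipschitz constant of $\chi$ satisfies $L_\chi\lesssim b(s)$.

By Lemma~\ref{l:analytic} and Cauchy's estimate, the action Hessian of $\gamma\cT_t\hat V\in\mathcal G$ has norm at most $4p\gamma\bar V/\kappa_0^2$. Assumption~\ref{a:conc} therefore makes $\hat\Phi$ $1$-strongly concave. Its maximizer $a^*$ satisfies $\hat\Phi(a_i)\le\hat\Phi(a^*)-|a_i-a^*|^2/2$. Under $\pi_i^t(\cdot\mid s)$ we have $\E\hat\Phi\ge\hat\Phi(a^*)-1/t$, and hence $\E|a_i-a^*|^2\le2/t$. The best one-period gain in the true game is thus
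\[
\adv(s)\coloneqq\max(\hat\Phi+\chi)-\E(\hat\Phi+\chi)\le\frac{L_\chi^2}2+\frac1t+L_\chi\sqrt{\frac2t}\lesssim b(s)^2 .
\]
It is also bounded by a constant. Telescoping the Bellman equation for $V$ bounds the gain of any deviation by
\[
\E\sum_{u\ge0}\gamma^u\adv(s_u)\le\adv(s)+C\int\adv\cdot\varpi\lesssim b(s)^2,
\]
where we used \eqref{eq:ints}. This proves (c).

\emph{Step 6: regret.}
Given $\mathcal F_t$, the state $s_{t+1}$ has density at most $\varpi$. Gaps are bounded, and the good event fails with probability at most $t^{-2}$. By \eqref{eq:ints}, $\E\Gap(\pi^t,s_{t+1})\lesssim t^{-1/2}$ in general, and $\E\Gap(\pi^t,s_{t+1})\lesssim t^{-1}$ under Assumption~\ref{a:conc}. Summing over $t$ completes the proof.
\end{proof}

\section{Details of the Examples}\label{app:examples}

Throughout, $d=\sigma=1$ and $w\sim\mathcal N(0,1)$. For a policy with value $V_i$ in a model $\cT'$, write $Q_i=\mathcal R_i+\gamma\cT'V_i$. We use the identity $\frac{d}{dy}\E V(y+w)\big|_{y=0}=\E[wV(w)]$, valid for bounded $V$.

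\subsection{Proof of Proposition~\ref{prop:lower}}
\begin{proof}
Let $B=\ell=1$, $\epsilon=1/100$ and $|\xi|\le\epsilon$. Take
\[
r_1=\Lambda\tanh s+(a_1-a_2)^2-\epsilon a_1^{2q},\qquad r_2=-(a_1-a_2)^2-\epsilon a_2^{2q},
\]
where $\Lambda\,\E[w\tanh w]=6$. Assumption~\ref{a:rew} holds for large $q$. The function $h(z)=a_1e^{-|z|^2/2}$ has norm $1$. Let $f^\pm=\pm\vartheta h$ with $\vartheta=1/(4\sqrt t)$.

The laws of the learner's transcript under these two drifts have KL divergence at most $2t\vartheta^2=1/8$. Their total variation distance is therefore at most $1/4$. It suffices to show that, for small $c$ and large $t$, no stationary profile $\pi$ has gap at most $c\vartheta$ at state $0$ under both drifts. Suppose that $\pi$ does. All actions below are drawn from $\pi(\cdot\mid0)$.

Up to additive constants, $Q_1^\pm(0,\cdot)$ and $-Q_2^\pm(0,\cdot)$ are within $3\epsilon$ of $(a_1-a_2)^2$. For one period, agent 1 can randomize uniformly over $\pm1$, and agent 2 can play $\E a_1$. Hence
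\[
1-7\epsilon\le\E(a_1-a_2)^2\le\operatorname{Var}(a_1)+7\epsilon,
\]
so $\operatorname{Var}(a_1)\ge1/2$.

Let $V^0$ be the value of $\pi$ for agent 1 under zero drift. It is within $5$ of $\Lambda\tanh s$ plus a constant, so $\beta=\E[wV^0(w)]\ge1$. The values under $f^\pm$ are uniformly within $O(\vartheta)$ of $V^0$. Therefore
\[
Q_1^+(0,a)-Q_1^-(0,a)=\text{constant}+2\gamma\beta\vartheta\,h(0,a)+O(\vartheta^2).
\]
Let $\Phi^\pm(a_1)$ be the average of $Q_1^\pm(0,a)$ over $a_2$, and let $a_1'$ be an independent copy of $a_1$. Since $\E[\max\Phi^\pm-\Phi^\pm(a_1)]\le c\vartheta$, we have $\E|\Phi^\pm(a_1)-\Phi^\pm(a_1')|\le2c\vartheta$. With $\zeta(y)=ye^{-y^2/2}$, subtraction gives
\[
2\gamma e^{-1/2}\,\E|\zeta(a_1)-\zeta(a_1')|\le4c+O(\vartheta).
\]
The function $\zeta$ is continuous and strictly increasing on $[-1,1]$, and $\operatorname{Var}(a_1)\ge1/2$. So the left side is bounded below by a positive constant. This is a contradiction for small $c$ and large $t$.
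\end{proof}

\subsection{Proof of Proposition~\ref{prop:failure}}
\begin{proof}
\emph{Cases (a) and (b).}
Let $B=\ell=1$, let $\gamma$ be small, and take
\[
r=\tanh s-2(a-a^0)^2+\epsilon a,\qquad f^*=-(a-a^0)e^{-(s^2+(a-a^0)^2)/2}.
\]
In (a), let $a^0=\epsilon=0$ and $\xi=0$. In (b), let $a^0=1$, $0<\epsilon\ll\gamma$ and $|\xi|,|\partial_a\xi|\le\epsilon/2$. The stated assumptions hold. By Lemma~\ref{l:analytic}, every learned $Q$ is strictly concave in $a$.

Suppose all past actions equal $a^0$. Then $\hat f_t$ and $\sigma_t^2$ are even functions of $a-a^0$. So the learned $Q$ has slope $\epsilon+\partial_a\xi$ at $a^0$. This is zero in (a) and positive in (b). In both cases $a^0$ is the unique optimal action. By induction, the algorithm plays $a^0$ forever.

The true value of this policy is $V=\tanh+\,\xi(\cdot,a^0)$ plus a constant. Hence the true $Q$ satisfies
\[
\partial_aQ(0,a^0)=\epsilon+\partial_a\xi(0,a^0)-\gamma\,\E[wV(w)]<0 .
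\]
Lowering the action at state $0$ gives a fixed positive gain.

\emph{Case (c).}
Let $B=30$, and let $k$ be a Mat\'ern kernel of unit variance. Its RKHS is a Sobolev space with an equivalent norm, so compactly supported functions are dense in it. By scaling, for a small length scale there is a $g$ supported in $\{|z|<1/2\}$ with $\|k_0-g\|\le1/30$. The translate $g(\cdot-z)$ is orthogonal to $k_{z'}$ whenever $|z'-z|\ge1/2$. Consequently,
\begin{equation}\label{eq:local}
|h(z)|\le1\quad\text{if }\|h\|\le30\text{ and }h\in\operatorname{span}\{k_{z'}:|z'-z|\ge1/2\}.
\end{equation}

Let $\varrho:\R\to[0,1]$ be continuous, equal to $0$ on $(-\infty,10]$ and to $1$ on $[20,\infty)$. Take
\[
r=\varrho(s)+\gamma\upsilon(a)-\gamma^2a^{2q},\qquad
\upsilon(a)=-(a+\tfrac12)^2\bigl(64(a-\tfrac12)^2+\tfrac12\bigr),\qquad
f^*=30\,k_{(0,1/2)} .
\]
Choose $\gamma$ small, then $q$ large enough for Assumption~\ref{a:rew}, and let $|\xi|\le\gamma^2$. For every policy and model,
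\[
Q(s,a)=\varrho(s)+\gamma\bigl[\upsilon(a)+\cT'\varrho(s,a)\bigr]+O(\gamma^2).
\]
We have $\upsilon\le0$, $\upsilon(-\frac12)=0$ and $\upsilon(\frac12)=-\frac12$. Also $\upsilon\le-2$ on $[-\frac14,\frac14]$ and $\upsilon\le-\frac14$ on $[\frac14,1]$.

Suppose all past actions are at most $-\frac14$. For $a\ge\frac14$, \eqref{eq:local} gives $|\hat f_t|\le1$, and the learned variance is at most $2$. So $\cT_t\varrho\le0.1$ there. The learned bracket is therefore at most $-0.15$ for all $a\ge-\frac14$, while it is nonnegative at $a=-\frac12$. By induction, every $\pi^t$ uses only actions below $-\frac14$.

For those actions $|f^*|\le1$, again by \eqref{eq:local}, so the true bracket is at most $0.1$. At $(s,a)=(0,\frac12)$ the true bracket is at least $0.4$. Thus $\Gap(\pi^t,0)\ge\gamma/4$ for all $t$.
\end{proof}

\end{document}
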